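# Sharp Dimension Dependence in the Approximation of $L^p$ and Weak-$L^1$ Functions by Height-Augmented ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan and Zeng showed that a height-augmented ReLU network with about $(CN)^d$ parameters approximates any $L^p$ function of $d$ variables to within a multiple of its $r$-th coordinate modulus of smoothness at scale $1/N$. Their multiple grows exponentially with $d$. We determine the order of the smallest possible one. For $0<p<2$ it is $d^{1/p}$, both in $L^p$ and in weak $L^p$. For $2\le p\le\infty$ it is $\sqrt{dq}+q^{r/2}$ with $q=\min\{p,d\}$, uniformly in $p$ and $d$. In particular, for every fixed finite $p$, the order $r$ has no effect on the growth in $d$.

**Keywords:** ReLU networks, Jackson inequality, high dimension, $L^p$ functions, weak $L^1$.

## 1. Introduction

An error bound for a neural network consists of a rate and a constant. The rates are known for most classical function spaces. Less is known about the constants, although in high dimension they can decide whether a bound says anything.

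- *Smooth functions.* The constant in [3] is exponential in $d$. Jiao, Shen, Lin and Huang [4] reduced it to $\mathcal O(d^{3r/2-1})$ for Hölder classes of integer order $r$. Nagler [5] obtained the optimal width–depth rate with constants polynomial in $d$. These results assume bounds on all mixed derivatives.
- *Sobolev and Besov functions.* Optimal or nearly optimal $L^p$ rates are proved in [6, 7], with constants that may be exponential in $d$. The dependence on $d$ has been studied in detail for Hilbert spaces [8]. Jackson inequalities on the discrete cube are studied in [9].
- *General $L^p$ functions.* Li, Fan and Zeng [1, Theorem 4.1] used the height-augmented (3D) networks of [2]. For $1\le p\le\infty$, with width $(2N)^d(d+4)$ and depth $N_2+d$, they obtained
$$\|f-\Phi\|_p\le r^dB_r\,\omega_r(f,1/N)_p+\tfrac{3d}{2}\|f\|_p(4C_rN)^d2^{-N_2}.\tag{1}$$
Here $\omega_r$ involves only differences along the coordinate axes. (For $r=1$, their proof gives $d$ in place of $r^d$.)
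- *Non-integrable functions.* Jackson's theorem for $p<1$ in fixed dimension is classical [10]. A closing remark of [1] treats weak $L^1$ for $d=r=1$, using [11].

The factor $r^d$ in (1) comes from applying a univariate operator in each of the $d$ variables. Compensating for it by increasing $N$ multiplies the width by $\exp(cd^2)$. This leads to two questions: 1) *what is the true dependence on $d$ in (1)?* 2) *does (1) hold in weak $L^1$ for all $d$ and $r$, and with what constant?* We answer both.

- **A sharp constant for $2\le p\le\infty$.** The factor $r^d$ can be replaced by $\sqrt{dq}+q^{r/2}$, where $q=\min\{p,d\}$. This has order $\sqrt d$ for fixed finite $p$, and order $d^{\max\{1,r/2\}}$ for $p=\infty$. For $r\ge3$, the order of smoothness starts to matter at $p\approx d^{1/(r-1)}$.
- **A sharp constant for $0<p<2$.** In $L^p$ and in weak $L^p$, the factor is $d^{1/p}$ for every $r$. In weak $L^1$ it is therefore $d$, with no logarithmic loss from the failure of the triangle inequality.
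- **Matching lower bounds.** No network of any size avoids the factors $d^{1/p}$ and $\sqrt{dq}$. No network of comparable size and height avoids $q^{r/2}$.

| Space | Constant in [1] | Optimal constant | Result |
|---|---|---|---|
| $L^p$, $0<p<1$ | not covered | $d^{1/p}$ | Theorems 4.1, 5.1 |
| weak $L^1$ | only $d=r=1$ | $d$ | Theorems 4.1, 5.1 |
| $L^p$, $1\le p<2$ | $r^d$ | $d^{1/p}$ | Theorems 4.1, 5.1 |
| $L^p$, $2\le p\le d$ | $r^d$ | $\sqrt{dp}+p^{r/2}$ | Theorems 3.1, 5.1 |
| $L^p$, $d\le p\le\infty$ | $r^d$ | $d+d^{r/2}$ | Theorems 3.1, 5.1 |

*Table 1. The order of the constant in front of $\omega_r(f,1/N)$.*

Our results concern the constant. As in [1], the modulus is periodic and the networks have about $(CN)^d$ parameters. We do not restrict the magnitude of the weights, and we do not use the bit extraction by which very deep networks reduce the parameter count [5, 6].

## 2. Notation and Definition

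We use the following conventions.

- $d\ge2$ and $r,N\ge1$ are integers. We write $[D]=\{1,\dots,D\}$, $\sigma(t)=\max\{t,0\}$ and $\log=\log_2$.
- Functions on $[0,1]^d$ are extended periodically to $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Passing to the cube $[-1,1]^d$ of [1] changes constants by factors independent of $d$.
- $X$ is either $L^p$ with $0<p\le\infty$, or weak $L^p$ with $0<p<2$. Its quasi-norm is $\|\cdot\|$. In the weak case, $\|u\|=\sup_{t>0}t\,\mathbb P(|u|>t)^{1/p}$.
- If a function also depends on random parameters, its quasi-norm is taken over the product probability space. This is at most the supremum of the quasi-norms for fixed parameters.
- We set $q=\min\{p,d\}$. We set $\rho=1$ if $p\ge2$, and $\rho=p/(p+1)$ if $p<2$.
- **Constants $c,C>0$ depend only on $r$ when $p\ge2$, and only on $r$ and $p$ when $p<2$.**

For $p<\infty$, the definitions give
$$\mathbb P(|u|>t)\le\sum_nA_n\mathbb P(|v_n|>t)\ \text{ for all }t>0\quad\Longrightarrow\quad\|u\|^p\le\sum_nA_n\|v_n\|^p.\tag{2}$$
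We also have
$$\Big\|\sum_nu_n\Big\|^\rho\le\sum_n\|u_n\|^\rho.\tag{3}$$
For $p<2$, this follows from (2) and $\{|\sum u_n|>t\}\subset\bigcup_n\{|u_n|>\vartheta_nt\}$, where the weights $\vartheta_n\propto\|u_n\|^\rho$ sum to one.

If $u(x,\theta)$ depends on a random parameter $\theta$, let $u^{[\eta]}(x)$ be the least $t\ge0$ with $\mathbb P_\theta(|u(x,\theta)|>t)\le\eta$. Markov's inequality and (2) give
$$\|u^{[\eta]}\|\le\eta^{-1/p}\|u\|.\tag{4}$$

**Definition 2.1 (Modulus of smoothness).** With $\Delta_{i,t}f(x)=f(x+te_i)-f(x)$, let
$$\omega_r(f,h)=\max_{i\in[d]}\ \sup_{|t|\le h}\|\Delta_{i,t}^rf\|.$$
We abbreviate $\omega=\omega_r(f,1/N)$. By (3), $\omega_r(f,nh)\le n^{r/\rho}\omega_r(f,h)$ for integers $n\ge1$.

**Definition 2.2 (3D networks [1, 2]).** A 3D network with one hidden layer and height $H$ has its neurons on $H$ floors. Each neuron applies $\sigma$ to an affine function of the input and of the neurons on lower floors. The output is an affine function of the neurons. The *size* is the number of nonzero weights and biases. We write $\mathcal N_A(d,N)$ for the networks on $[0,1]^d$ with
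$$\text{size}\le(AN)^d\log(2N),\qquad\text{height}\le A\,(d\log 2N)^2.$$

A 3D network with several hidden layers takes this form when its layers are stacked. The budget above is comparable to that of (1) with $N_2\asymp d\log 2N$, which makes the last term of (1) small.

We use three standard subnetworks.

- Multiplication on $[-2,2]^2$ within $2^{-b}$ takes size and height $\mathcal O(b)$ [12, Proposition 3].
- Computing $\cos2\pi kx$ or $\sin2\pi kx$ on $[0,1]$ within $2^{-b}$ takes size and height $\mathcal O(b^2+\log(k+1))$ [13, Section III].
- Sorting $n$ numbers exactly takes size $\mathcal O(n\log^2n)$ and height $\mathcal O(\log^2n)$ [14], since $\max\{s,t\}=s+\sigma(t-s)$.

## 3. Approximation of $L^p$ Functions, $2\le p\le\infty$

**Theorem 3.1 (Main Result 1).** *There is $A=A(r)$ such that for all $2\le p\le\infty$, all $d,N$ and all $f\in L^p(\mathbb T^d)$, some $\Phi\in\mathcal N_A(d,N)$ satisfies*
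$$\|f-\Phi\|\le A\big(\sqrt{dq}+q^{r/2}\big)\,\omega_r(f,1/N).$$

The construction in [1] first raises the order of a positive kernel and then takes tensor products. We take these steps in the opposite order, which keeps the operator norm bounded in $d$.

Lemma 3.2 bounds mixed differences by coordinate differences, using Marchaud's doubling argument. It holds for every $X$ and is used again in Section 4. Lemma 3.3 bounds the smoothing error. Lemma 3.4 approximates a smoothed function by clipped trigonometric polynomials, using a Marcinkiewicz-type decomposition into levels.

**Lemma 3.2.** *Let $f\in X$, $\ell>r/\rho$, $i_1,\dots,i_\ell\in[d]$ and $|h_1|,\dots,|h_\ell|\le h$. Then*
$$\|\Delta_{i_1,h_1}\cdots\Delta_{i_\ell,h_\ell}f\|\le C(r,\ell,\rho)\,\omega_r(f,h).$$

*Proof.* For a multi-index $\alpha\in\mathbb N_0^\ell$, put $D_n^\alpha=\prod_j\Delta_{i_j,2^nh_j}^{\alpha_j}$. We show that
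$$\|D_n^\alpha f\|^\rho\le C_\alpha2^{nr}\omega_r(f,h)^\rho\qquad(n\ge0,\ |\alpha|\ge\ell).$$
If $|\alpha|\ge\ell r$, then some $\alpha_j\ge r$ and the bound is immediate.

For smaller $|\alpha|$ we use downward induction. Since $\Delta_{i,2t}=2\Delta_{i,t}+\Delta_{i,t}^2$, the operator $D_{n+1}^\alpha-2^{|\alpha|}D_n^\alpha$ is a fixed linear combination of the $D_n^\beta$ with $|\alpha|<|\beta|\le2|\alpha|$. Hence $b_n=\|D_n^\alpha f\|^\rho$ satisfies
$$b_n\le2^{-\rho|\alpha|}b_{n+1}+C2^{nr}\omega_r(f,h)^\rho.$$
The sequence $b_n$ is bounded and $\rho|\alpha|>r$, so iterating proves the bound. Take $n=0$ and $\alpha=(1,\dots,1)$. ∎

**Lemma 3.3.** *Let $p\ge2$, $r\ge2$ and $\tau\ge1$. Let $\kappa$ be an even probability measure on $\mathbb R$ with second moment $t\le\tau/(dN^2)$. Let $K_i$ be convolution with $\kappa*\kappa$ in $x_i$, and let $K=K_1\cdots K_d$. Then*
$$\|(I-K)^rf\|\le C\big(\sqrt{dq}+\tau^{r/2}\big)\,\omega.$$

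*Proof.* Put $Y_i=K_1\cdots K_{i-1}(I-K_i)$, so that $I-K=\sum_iY_i$. We first show that for any $v_1,\dots,v_d\in L^p$,
$$\Big\|\sum_iY_iv_i\Big\|\le2\sqrt{dq}\,\max_i\|v_i\|.\tag{5}$$
For $p\ge d$ this is the triangle inequality. For $p<d$ we use Rota's dilation [16]. Let $\xi_0$ be uniform on $\mathbb T^d$, and let $\xi_i=\xi_{i-1}+Z_ie_i$ with independent $Z_i\sim\kappa$. Let $\mathcal F_i$ be generated by $\xi_i,\dots,\xi_d$. Each $\xi_i$ is uniform and independent of $(Z_1,\dots,Z_d)$. As $\kappa$ is even,
$$\mathbb E\big[\mathbb E[v(\xi_0)\mid\mathcal F_i]\ \big|\ \xi_0\big]=K_1\cdots K_iv(\xi_0).$$
Therefore $\sum_iY_iv_i(\xi_0)=\mathbb E[\sum_im_i\mid\xi_0]$, where
$$m_i=\mathbb E[v_i(\xi_0)\mid\mathcal F_{i-1}]-\mathbb E[v_i(\xi_0)\mid\mathcal F_i].$$
In reverse order, the $m_i$ are martingale differences. These satisfy $\|\sum m_i\|^2\le(p-1)\sum\|m_i\|^2$ for $p\ge2$ [17], which proves (5).

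Now let $h=\sqrt\tau/N$, so that $dt\le h^2$. Put
$$A_iv(x)=\frac1h\int_0^hv(x+se_i)\,ds,\qquad V_i=I-(I-A_i^2)^r.$$
Split $I-K=B+R$, where $B=\sum_iY_iV_i$ and $R=\sum_iY_i(I-V_i)$. All these operators commute.

Taylor's formula gives $\|Y_iv\|\le t\|\partial_i^2v\|$. The polynomial $V_i$ is divisible by $A_i^2$, and $\partial_i^2A_i^2=h^{-2}\Delta_{i,h}^2$. Thus $\|Y_iV_iv\|\le(C/d)\|\Delta_{i,h}^2v\|$. It follows that $\|B\|\le C$. Expanding $B^r$ into $d^r$ terms and applying Lemma 3.2 with $\ell=2r$ gives
$$\|B^rf\|\le C\omega_r(f,h)\le C\tau^{r/2}\omega.$$

For each $i$, Steklov averaging in $x_i$ gives $f=g_i+u_i$ with $\|g_i\|\le C\omega$ and $\|\partial_i^ru_i\|\le CN^r\omega$ [15, Chapter 6, Theorem 2.4]. Since $\|(I-A_i^2)v\|\le h\|\partial_iv\|$,
$$\|Y_i(I-V_i)u_i\|\le4th^{r-2}\|\partial_i^ru_i\|\le C\tau^{r/2}\omega/d.$$
Applying (5) to $v_i=(I-V_i)g_i$, we get $\|Rf\|\le C(\sqrt{dq}+\tau^{r/2})\omega$. The lemma now follows from
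$$(I-K)^r=B^r+\sum_{j=0}^{r-1}(I-K)^jB^{r-1-j}R.\qquad∎$$

Let $G_\tau$ denote the operator $K$ when $\kappa$ is Gaussian with variance $\tau/(dN^2)$. Its Fourier multiplier is $\exp(-4\pi^2\tau|k|^2/(dN^2))$, and its periodic kernel is at most $(2\sqrt dN)^d$.

Let $\Lambda=\{k\in\mathbb Z^d:|k|\le2\sqrt dN\}$. The Euclidean unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|\Lambda|\le(11N)^d$. Outside $\Lambda$, the multiplier of $G_\tau$ is at most $e^{-\tau}$.

**Lemma 3.4.** *Let $2\le p\le\tau\le2d$ and $v\in L^p$. There are $n_*\le Cd\log(2dN)$ trigonometric polynomials $P_n$ and $1$-Lipschitz functions $\varphi_n$ such that*
$$\Big\|G_\tau v-\sum_{n=1}^{n_*}\varphi_n(P_n)\Big\|\le Ce^{-\tau/(2p)}\|v\|.$$
*Each $P_n$ has frequencies in $\Lambda$ and Fourier coefficients bounded by $\|v\|$. Each $\varphi_n$ is computed by four neurons.*

*Proof.* Assume $\|v\|=1$. Put $\eta=e^{-\tau}$ and $\lambda_n=2^n\eta^{1/(2p)}$. Let $n_*$ be the first index with $\lambda_{n_*}\ge(2\sqrt dN)^d/\lambda_0$.

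The part of $v$ where $|v|\le\lambda_0$ contributes at most $\lambda_0$ to $|G_\tau v|$. So does the part where $|v|>\lambda_{n_*}$, because its $L^1$ norm is at most $1/\lambda_{n_*}$.

For $1\le n\le n_*$, let $v_n$ be the restriction of $v$ to $\{\lambda_{n-1}<|v|\le\lambda_n\}$, and let $\mu_n$ be the measure of this set. Let $u=G_\tau v_n$, let $P_n$ be its Fourier projection onto $\Lambda$, and let $w=|u-P_n|/\lambda_n$. Then
$$|u|\le\lambda_n,\qquad\int|u|\le\lambda_n\mu_n,\qquad\int w^2\le\eta^2\mu_n.$$
Define
$$\varphi_n(y)=\operatorname{sign}(y)\min\{\sigma(|y|-2\eta\lambda_n),\lambda_n\},\qquad \epsilon_n=\frac{|u-\varphi_n(P_n)|}{3\lambda_n}\le1.$$
We always have $3\epsilon_n\le2\eta+w$. Hence $\epsilon_n\le w$ where $w>\eta$. Where $w\le\eta$ we have $\epsilon_n\le\min\{\eta,|u|/\lambda_n\}$, because there $\varphi_n(P_n)=0$ if $|u|\le\eta\lambda_n$. Consequently $\int \epsilon_n^{3/2}\le2\eta^{1/2}\mu_n$.

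Put $W=(\sum_n\lambda_n^p\epsilon_n^{3/2})^{1/p}$. Then $\|W\|^p\le2^{p+1}\eta^{1/2}$. As $p\ge2$, we also have $\epsilon_n\le\min\{1,(W/\lambda_n)^{4/3}\}$. Summing two geometric series gives $\sum_n\lambda_n\epsilon_n\le CW$, which proves the lemma. ∎

*Proof of Theorem 3.1.* Since $\omega_2\le2\omega_1$ and $q\le\sqrt{dq}$, we may assume $r\ge2$. We may also assume $\int f=0$. If $E_i$ denotes integration in $x_i$, then $\int_0^1\Delta_{i,t}^rf\,dt=(-1)^r(f-E_if)$. Telescoping over $i$ gives
$$\|f\|\le dN^r\omega.\tag{6}$$

Take for $\kappa$ the Jackson kernel, with density proportional to $(\sin\pi Nx/\sin\pi x)^4$ on $[-\frac12,\frac12]$. Its second moment is $\mathcal O(N^{-2})$. The operator $T=I-(I-K)^r$ has norm at most $2^r$, and its range has frequencies in $\Lambda$. Lemma 3.3 with $\tau=Cd$ gives
$$\|f-Tf\|\le Cd^{r/2}\omega.\tag{7}$$
If $p\ge d$, we take $F=Tf$.

If $p<d$, let $\tau_j=2^jp$, and let $J$ be the first index with $\tau_J\ge d$. Put $S_j=I-(I-G_{\tau_j})^r$. Then
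$$f=(I-S_0)f+\sum_{j<J}(S_j-S_{j+1})f+S_J(I-T)f+TS_Jf.$$
Because $G_{\tau_{j+1}}=G_{\tau_j}^2$,
$$S_j-S_{j+1}=\big((I+G_{\tau_j})^r-I\big)(I-G_{\tau_j})^r.$$
The first factor is divisible by $G_{\tau_j}$, and $S_J$ is divisible by $G_{\tau_J}$. By Lemma 3.3 and (7), the middle terms of the decomposition are therefore $G_{\tau_j}v_j$, $0\le j\le J$, with
$$\|v_j\|\le C(\sqrt{dp}+\tau_j^{r/2})\,\omega.$$
Let $F$ be $TS_Jf$ plus the approximations of these terms given by Lemma 3.4. Bounding $(I-S_0)f$ by Lemma 3.3, we obtain
$$\|f-F\|\le C\omega\sum_{j\ge0}\big(\sqrt{dp}+(2^jp)^{r/2}\big)e^{-2^{j-1}}\le C\big(\sqrt{dp}+p^{r/2}\big)\omega.$$

It remains to implement $F$. It involves at most $Cd^3\log 2N$ trigonometric polynomials. All are combinations of the same $|\Lambda|$ products of sines and cosines. By (6), their coefficients are at most $(2N)^{Cd}\omega$. We compute each product within $2^{-b}$, where $b=Cd\log 2N$, and then apply the linear combinations and the functions $\varphi_n$. This changes $F$ by at most $\omega$.

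The height is $\mathcal O(b^2+db)$. The size is
$$\mathcal O\big(d^{3/2}Nb^2+|\Lambda|(db+d^3\log 2N)\big)\le(CN)^d\log 2N.\qquad∎$$

## 4. Approximation of $L^p$ and Weak-$L^p$ Functions, $0<p<2$

**Theorem 4.1 (Main Result 2).** *Let $0<p<2$, and let $X$ be $L^p$ or weak $L^p$. There is $A=A(r,p)$ such that for all $d,N$ and all $f\in X$, some $\Phi\in\mathcal N_A(d,N)$ satisfies*
$$\|f-\Phi\|\le A\,d^{1/p}\,\omega_r(f,1/N).$$

Here $f$ need not be integrable, so convolution is unavailable. We use order statistics instead, which ReLU networks compute exactly.

Lemmas 4.2 and 4.3 reduce the problem to a finite grid, at the price $d^{1/p}$. They use randomly shifted nodes, as Runovskii did for $p<1$ [18], and the anchored decomposition [19]. Lemma 4.4 is the main step: it recovers a function on the grid from approximations of its differences. Lemma 4.5 iterates this step and loses only a power of $\log d$. A median removes the randomness at the end.

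Fix $\ell=\lfloor r/\rho\rfloor+1$ and $D=\lceil d^{\ell/\rho}\rceil$. Divide $\mathbb T^d$ into *cells* of side $1/N$, and divide each cell into $D^d$ equal *subcells*.

### 4.1. Reduction to a Finite Grid

For $y\in[0,1)$, let $L_if$ be the piecewise Lagrange interpolant of $f$ in $x_i$, of degree less than $r$. On a grid interval $[c,c+h)$, where $h=1/N$, its nodes are $c+(j+y)h/r$ for $0\le j<r$. We take $y$ uniformly at random.

**Lemma 4.2.** *We have $\|L_if\|\le C\|f\|$ and $\|f-L_if\|\le C\omega$. Moreover, a median $\mu$ of $f$ satisfies*
$$\|f-\mu\|\le C(dN^r)^{1/\rho}\omega.\tag{8}$$

*Proof.* The value $|L_if(x)|$ is at most $C$ times the sum of $|f|$ over the $r$ nodes. For random $(x,y)$, each node has density at most $r$. This gives the first bound.

Put $F(x,u)=\Delta_{i,u}^rf(x)$ with $u$ uniform in $[-h,h]$, so that $\|F\|\le\omega$. For a grid segment $I$ parallel to $e_i$, define $w$ on $I$ by
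$$w^{p/2}=\operatorname*{avg}_{x\in I,\ |u|\le h}|F(x,u)|^{p/2}.$$
Conditional expectation is bounded on $L^2$ and on weak $L^2$, so $\|w\|\le C\omega$.

Whitney's theorem with the averaged modulus holds for every positive exponent ([15, Chapter 12, §5], [24, §7.1]). It gives a polynomial $P$ of degree less than $r$ with
$$\operatorname*{avg}_I|f-P|^{p/2}\le Cw^{p/2}.$$
Fix $x\in I$. There is an interval of steps $u$, of length $h/(2r)$, with $x+ru\in I$. By Markov's inequality, at least half of these steps satisfy $|(f-P)(x+ju)|\le Cw$ for all $1\le j\le r$. For such a step, $|(f-P)(x)|\le|F(x,u)|+Cw$. These steps have probability at least $1/(8r)$, so
$$|f-P|\le F^{[1/(9r)]}+Cw\quad\text{on }I.$$
The right side has quasi-norm at most $C\omega$ by (4). Since $L_iP=P$, the node estimate above gives $\|f-L_if\|\le C\omega$.

The same argument applies with $h=r$ if we regard $f$ as $r$-periodic. The nodes then differ by integers, so $L_if$ is $f$ with $x_i$ replaced by $y$. Telescoping over $i$ gives $\|f(x)-f(x')\|\le Cd^{1/\rho}\omega_r(f,r)$ for independent uniform $x,x'$. Finally, $\mathbb P(|f-\mu|>t)\le2\,\mathbb P(|f(x)-f(x')|>t)$, which proves (8). ∎

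Call a monomial in the local coordinates $Nx_i-\lfloor Nx_i\rfloor$ *admissible* if it involves fewer than $\ell$ variables, each with degree less than $r$. There are $n_0\le Cd^\ell$ admissible monomials.

On each cell, a function that is constant on subcells is a function on $\Omega=[D]^d$. A *move* $b=(i,s)\in[d]\times[D]$ sends $x\in\Omega$ to the point $x^b$ obtained by setting $x_i=s$. Put $\nabla_bg(x)=g(x)-g(x^b)$. For $S\subset[d]$, put $\nabla_S=\prod_{i\in S}\nabla_{(i,s_i)}$ with independent uniform $s_i$.

**Lemma 4.3.** *There are functions $a$ and $g$ of $x$ and a random parameter $\theta$ with the following properties.*

*(i) On each cell, $a$ is a combination of admissible monomials. The sum of its absolute coefficients is at most $C$ times a sum of $Cd^\ell$ values of $|f|$, taken at random points with densities at most $CN^d$.*

*(ii) The function $g$ is constant on subcells, and $\|f-a-g\|\le Cd^{1/p}\omega$.*

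*(iii) We have $\|g\|\le Cd^{\ell/\rho}\omega$, and $\|\nabla_Sg\|\le C\omega$ whenever $|S|=\ell$.*

*Proof.* Choose a uniformly random anchor point, at the same relative position in every cell. Let $R_i$ replace $x_i$ by the $i$-th coordinate of the anchor, and let $R_U=\prod_{i\in U}R_i$. Expand $I=\prod_i(R_i+(I-R_i))$. Group the terms having at least $\ell$ factors $I-R_i$ by their first $\ell$ such factors. This gives
$$I=\sum_{|S|<\ell}R_{S^c}\prod_{i\in S}(I-R_i)+\sum_{|S|=\ell}R_{[\max S]\setminus S}\prod_{i\in S}(I-R_i).\tag{9}$$

In the second sum, $\prod_{i\in S}(I-R_i)f$ is a mixed difference with random steps. The joint law of the point and the steps has density at most $2^\ell$ with respect to the uniform law on $\mathbb T^d\times[-1/N,1/N]^\ell$. The remaining substitutions preserve distributions. By Lemma 3.2, each term of the second sum, applied to $f$, has quasi-norm at most $C\omega$.

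The first sum is a signed sum of at most $Cd^\ell$ operators $R_{U^c}$ with $|U|<\ell$. Define $a$ as the same signed sum of the functions $R_{U^c}\prod_{i\in U}L_if$, with independent node parameters. Then (i) holds. By Lemma 4.2, $\|f-\prod_{i\in U}L_if\|\le C\omega$. Hence $v=f-a$ satisfies $\|v\|\le Cd^{\ell/\rho}\omega$.

Choose another uniformly random relative position, and let $x'$ be the point at this position in the subcell of $x$. Set $g(x)=v(x')$. Then $\|g\|=\|v\|$. If $|S|=\ell$, mixed differences within a cell in the variables of $S$ annihilate $a$. Thus $\nabla_Sg$ is a mixed difference of $f$ at $x'$. The same density comparison, now with discrete steps, proves (iii).

For (ii), let $x^{(i)}$ be $x$ with $x_i$ replaced by $x_i'$. With a fresh node parameter, $v-L_iv=f-L_if$. Also $|L_iv(x)-L_iv(x^{(i)})|$ is at most $C/D$ times the sum of $|v|$ over the nodes. Hence
$$\|v(x)-v(x^{(i)})\|\le C(\omega+\|v\|/D)\le C\omega.\tag{10}$$

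Fix a subcell and the parameters defining $v$, and let $\mu$ be a median of $v$ on the subcell. For $t>0$, the function $\varphi=\min\{\sigma(v-\mu)/t,1\}$ vanishes with probability at least $1/2$. The Efron–Stein inequality [21, Theorem 3.1] gives
$$\mathbb P(v-\mu\ge t)\le2\operatorname{Var}\varphi\le\sum_i\mathbb E\big(\varphi(x)-\varphi(x^{(i)})\big)^2\le\sum_i\mathbb E\min\Big\{\frac{|v(x)-v(x^{(i)})|}{t},1\Big\}^2.$$
The same holds for $-v$. Therefore
$$\mathbb P(|v(x)-v(x')|>2t)\le4\sum_i\sum_{n\ge0}4^{-n}\,\mathbb P\big(2^{n+1}|v(x)-v(x^{(i)})|>t\big).$$
Average this over subcells and parameters. Since $p<2$, (2) and (10) give $\|v-g\|^p\le Cd\,\omega^p$. ∎

### 4.2. Networks on the Grid

We now regard the cell as part of the parameter $\theta$. A function on $\Omega$ depending on parameters has *cost* $(M,H)$ if, for each parameter value, it is computed from the indicators $\mathbf 1[x_i=s]$ by a network of size at most $M$ and height at most $H$. We write $\nabla g$ for $\nabla_bg$, with the uniformly random move $b$ as an additional parameter.

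**Lemma 4.4.** *Let $g(x,\theta)$ belong to $X$, and let $G(x,b,\theta)$ have cost $(M,H)$ with $M\ge4^d$. There is $\Psi(x,\theta)$ of cost $(2^{C\log^2d}M,\ H+C\log^4d)$ such that*
$$\|g-\Psi\|^\rho\le\tfrac12\|g\|^\rho+C\log d\cdot\|\nabla g-G\|^\rho.$$

*Proof.* Let $\delta,\eta\le1/16$ be small constants, chosen at the end, and let $k=\lceil2\ln(1/\eta)\log D\rceil$. Starting from $x^0=x$, make $k$ independent random moves $b_1,\dots,b_k$, and call the resulting points $x^1,\dots,x^k$. Put
$$U=g(x)-g(x^k)=\sum_j\nabla_{b_j}g(x^{j-1}),\qquad V=\sum_jG(x^{j-1},b_j).$$
For uniform $x$, each pair $(x^{j-1},b_j)$ is uniform. So $\|U-V\|^\rho\le k\|\nabla g-G\|^\rho$.

For a random variable $Z$ with quantile function $Z^*$, define the trimmed mean
$$\operatorname{tm}Z=2\int_{1/4}^{3/4}Z^*(u)\,du.$$
Below, trimmed means and quantiles are taken over the moves, with $x$ and $\theta$ fixed. We have
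$$g(x)=\operatorname{tm}U+\operatorname{tm}g(x^k),$$
and we approximate the two terms separately.

*Step 1: the first term.* Let $s=(g(x^k))^{[1/8]}$ and $e=(U-V)^{[\delta]}$. On $(1/8,7/8)$, the function $U^*$ is within $s$ of $g(x)$. Also
$$U^*(u-\delta)-e\le V^*(u)\le U^*(u+\delta)+e.$$
Integrating over $[1/4,3/4]$ gives $|\operatorname{tm}U-\operatorname{tm}V|\le e+4\delta s$. By (4),
$$\|\operatorname{tm}U-\operatorname{tm}V\|^\rho\le\delta^{-\rho/p}k\|\nabla g-G\|^\rho+C\delta^\rho\|g\|^\rho.\tag{11}$$

*Step 2: rounding the second term.* For each $\theta$ with $g(\cdot,\theta)\ne0$, put
$$\lambda_{-1}=0,\qquad\lambda_0=\delta D^{-d/p}\max_\Omega|g|,\qquad\lambda_j=(1+\delta)^j\lambda_0\quad(j\ge1).$$
For the remaining $\theta$ the second term is zero. By (2), $\|\lambda_0\|\le\delta\|g\|$. At most $C_\delta d\log d$ levels lie below $\max|g|$.

Obtain $g'$ by rounding $|g|$ down to a level and keeping the sign. Rounding is monotone, so it commutes with quantiles. Hence
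$$|\operatorname{tm}g(x^k)-\operatorname{tm}g'(x^k)|\le\lambda_0+\delta s,\tag{12}$$
and the right side has quasi-norm at most $C\delta\|g\|$.

Let $P$ be the Markov operator of one move, let $A_j^\pm=\{\pm g\ge\lambda_j\}$, and let $\chi(u)=2\sigma(u-\frac14)-2\sigma(u-\frac34)$. The layer-cake formula gives
$$\operatorname{tm}g'(x^k)=\sum_{j\ge0}(\lambda_j-\lambda_{j-1})\big[\chi(P^k\mathbf 1_{A_j^+})-\chi(P^k\mathbf 1_{A_j^-})\big](x).\tag{13}$$

*Step 3: truncating the second term.* We use the standard low-degree approximation of noise-smoothed indicators [20]. In the orthogonal (Hoeffding) decomposition of $L^2(\Omega)$, the operator $P$ multiplies the component indexed by $S\subset[d]$ by $1-|S|/d$. Let $\Pi$ be the projection onto the components with $|S|\le d/\log D$. Then
$$\|(I-\Pi)P^k\|_{L^2\to L^2}\le e^{-k/\log D}\le\eta^2.$$
The range of $\Pi$ is spanned by the indicators $\prod_{i\in S}\mathbf 1[x_i=s_i]$ with $|S|\le d/\log D$. There are at most $2^dD^{d/\log D}=4^d$ of them, and each is a single neuron.

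Let $Q$ be the right side of (13) with $P^k$ replaced by $\Pi P^k$. For a set $A\subset\Omega$ of probability $|A|$, put $e_A=\chi(P^k\mathbf 1_A)-\chi(\Pi P^k\mathbf 1_A)$. Both arguments of $\chi$ have $L^2$ norm at most $|A|^{1/2}$. Chebyshev's inequality gives
$$|e_A|\le1,\qquad\mathbb P_x(e_A\ne0)\le32|A|,\qquad\mathbb P_x(|e_A|>\eta)\le4\eta^2|A|.$$

Let $\lambda'(x)$ be the largest $\lambda_j$ for which one of $e_{A_j^\pm}(x)$ is nonzero. Let $\lambda''(x)$ be the largest $\lambda_j$ for which one of them exceeds $\eta$ in absolute value. Each is zero if there is no such level. Then
$$|\operatorname{tm}g'(x^k)-Q|\le2\lambda''+2\eta\lambda'.$$
A union bound gives
$$\mathbb P(\lambda'>t)\le32\sum_{n\ge0}\mathbb P(|g|>(1+\delta)^nt).$$
The same holds for $\lambda''$ with $4\eta^2$ in place of $32$. By (2),
$$\|\operatorname{tm}g'(x^k)-Q\|\le C_\delta(\eta+\eta^{2/p})\|g\|.\tag{14}$$

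*Step 4: conclusion.* Set $\Psi=\operatorname{tm}V+Q$. Choose first $\delta$ and then $\eta$ small enough. Since $k\le C\log d$, (11), (12) and (14) give the error bound.

The function $Q$ has size at most $C4^dd\log d$ and bounded height. There are $(dD)^k\le2^{C\log^2d}$ sequences of moves. For each of them, $V$ is a sum of $k$ networks for $G$, with some inputs frozen. Finally, $\operatorname{tm}V$ is a fixed linear combination of the sorted values of $V$. This gives the stated cost. ∎

**Lemma 4.5.** *For the function $g$ of Lemma 4.3, there is $\Psi$ of cost $(C^d,\ C\log^5d)$ with $\|g-\Psi\|\le C(\log d)^C\omega$.*

*Proof.* We first iterate Lemma 4.4. Let $u$ be any function in $X$, and let $G$ approximate $\nabla u$. Given a current approximation $\Psi$ of $u$, initially zero, apply the lemma to $u-\Psi$ and $G-\nabla\Psi$, and add the result to $\Psi$. The difference $\nabla u-G$ is the same in every round. After $m=\lceil\ell\log d\rceil$ rounds,
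$$\|u-\Psi\|^\rho\le d^{-\ell}\|u\|^\rho+C\log d\cdot\|\nabla u-G\|^\rho.\tag{15}$$

Next we bound $\nabla^ng$ for $n=4\ell$. Differences in distinct coordinates commute, and $\nabla_{(i,s)}\nabla_{(i,s')}=\nabla_{(i,s)}$. So, conditionally on the coordinates of the $n$ moves, $\nabla^ng$ is distributed as $\nabla_Sg$, where $S$ is the set of coordinates used. The event $|S|<\ell$ has probability at most $Cd^{\ell-n}=Cd^{-3\ell}$. By (2), (3) and Lemma 4.3(iii),
$$\|\nabla^ng\|^p\le C\big(d^{-3\ell}d^{\ell p/\rho}+1\big)\omega^p\le C\omega^p,$$
because $p/\rho=p+1<3$.

Approximate $\nabla^ng$ by zero, and apply (15) successively to $u=\nabla^{n-1}g,\dots,\nabla g,g$. Each of these satisfies $\|u\|^\rho\le Cd^\ell\omega^\rho$. The final error therefore satisfies $\|g-\Psi\|^\rho\le C(\log d)^n\omega^\rho$.

Lemma 4.4 has been used $\mathcal O(\log d)$ times. So the size is at most $4^d2^{C\log^3d}\le C^d$, and the height is at most $C\log^5d$. ∎

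*Proof of Theorem 4.1.* By (8), we may assume that $\omega>0$ and that $f$ has median zero. By Lemmas 4.3 and 4.5, the random function $F_\theta=a+\Psi$ satisfies
$$\|f-F_\theta\|\le Cd^{1/p}\omega\tag{16}$$
on the product space. In weak $L^p$, this need not hold for any single $\theta$, so we take a median over several.

Fix a cell. By Lemma 4.3(i), (8) and Markov's inequality, with probability at least $1/2$ the absolute coefficients of $a$ on this cell sum to at most $(2N)^{Cd}\omega$. Condition on this event and draw independent samples $\theta_1,\dots,\theta_n$.

For $x$ in a given subcell, $F_\theta(x)$ is a linear functional of one random vector in $\mathbb R^{n_0+1}$. This vector consists of the coefficients of $a$ and the value of $\Psi$. By the Vapnik–Chervonenkis inequality [22, Theorem 12.5], the empirical and true probabilities of all half-spaces differ by at most $1/4$, except with probability at most $8(n+1)^{n_0+2}e^{-n/512}$. Hence, for some odd $n\le d^C$, one sample has this property for all $D^d$ subcells.

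On the cell, let $\widehat F$ be the median of $F_{\theta_1},\dots,F_{\theta_n}$. For every $x$, each of the events $F_\theta(x)\ge\widehat F(x)$ and $F_\theta(x)\le\widehat F(x)$ has conditional probability at least $1/4$. Thus $|f(x)-F_\theta(x)|\ge|f(x)-\widehat F(x)|$ with unconditional probability at least $1/8$. Doing this on every cell and using (2) and (16), we get
$$\|f-\widehat F\|\le Cd^{1/p}\omega.$$

It remains to implement $\widehat F$. For each $i$, we need the local coordinate, the $D$ indicators of the subcell index and the $N$ indicators of the cell index. These are piecewise affine functions of $x_i$ with values in $[0,1]$. Replace their jumps by steep ramps. This takes size $\mathcal O(dND)$ in total, and it is exact outside a set of arbitrarily small measure $\varepsilon$.

Compute the admissible monomials once, within $(2N)^{-Cd}$. For each cell $c$, Lemma 4.5 and a sorting network then give a subnetwork $v_c$ of size $C^d$. It is within $\omega$ of $\widehat F$ on $c$, outside the exceptional set. All $|v_c|$ are bounded by a number $B$ that does not depend on $\varepsilon$.

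Let $u_c\ge0$ be $d$ minus the sum of the $d$ indicators describing $c$, and put
$$\Phi=\sum_c\big[\sigma(v_c-Bu_c)-\sigma(-v_c-Bu_c)\big].$$
Then $|\Phi|\le N^dB$ everywhere, and $|\Phi-\widehat F|\le\omega$ outside the exceptional set. For small $\varepsilon$, this gives $\|\Phi-\widehat F\|\le C\omega$. The size is at most $(CN)^d$, and the height is at most $Cd\log 2N$. ∎

## 5. Optimality of the Constants

**Theorem 5.1 (Main Result 3).**

*(i) For all $M$ and $N$, there is $f\in X$ with $\omega>0$ such that every network $\Phi$ of size at most $M$, of any height, satisfies*
$$\|f-\Phi\|\ge\begin{cases}c\,d^{1/p}\,\omega,&0<p<2,\\ c\sqrt{dq}\,\omega,&2\le p\le\infty.\end{cases}$$

*(ii) Let $2\le p\le\infty$, $A\ge1$ and $\sqrt d\le N\le2^d$. There is $f\in L^p$ with $\omega>0$ such that every $\Phi\in\mathcal N_A(d,N)$ satisfies*
$$\|f-\Phi\|\ge c(r,A)\,q^{r/2}\,\omega.$$

Thus, for every sufficiently large fixed $A$, the least constant valid for all $N$ and $f$ has the order listed in Table 1.

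Part (i) uses oscillations that are too fine for the network. Part (ii) follows the usual method of bumps with random signs [6, 9, 12]. Its dependence on $d$ comes from packing Euclidean balls, and its dependence on $p$ comes from the following choice of bump.

**Lemma 5.2.** *Let $2\le p\le\infty$, $m=8r\lceil d/q\rceil$ and $\psi(x)=\sigma(1-|x|^2)^m$. Then*
$$\|\partial_1^r\psi\|_{L^p(\mathbb R^d)}\le C(d/q)^{r/2}\|\psi\|_{L^p(\mathbb R^d)}.$$

*Proof.* On the open unit ball,
$$|\partial_1^r\psi|\le C\psi\sum_{r/2\le j\le r}m^j|x_1|^{2j-r}(1-|x|^2)^{-j}.$$
For $p=\infty$ we have $m=8r$, and the claim follows.

For $p<\infty$, let $x$ have density proportional to $\psi^p$. Then $(x_1^2,\dots,x_d^2,1-|x|^2)$ has the Dirichlet distribution with parameters $(\frac12,\dots,\frac12,mp+1)$. Put $s=\lceil rp\rceil$. Since $2s\le mp/2$ and $d\le mp$,
$$\mathbb E\,x_1^{2s}\le\Big(\frac{s}{mp}\Big)^s\le\Big(\frac{2r}m\Big)^s,\qquad\mathbb E(1-|x|^2)^{-2s}=\prod_{i=1}^{2s}\Big(1+\frac{d/2}{mp+1-i}\Big)\le2^{2s}.$$
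Each term of the sum has at most $2r$ factors of the form $|x_1|$ or $(1-|x|^2)^{-1}$. By Hölder's inequality, its $L^p$ norm under this distribution is at most $Cm^jm^{-(2j-r)/2}=Cm^{r/2}$. ∎

*Proof of Theorem 5.1.* (i) Define a periodic function $f_0$ by its values on $[0,1]^d$:
$$f_0=\mathbf 1_{[\frac1{2d},\,1-\frac1{2d}]^d}\quad(p<2),\qquad f_0=\sum_i\operatorname{sign}\cos2\pi x_i\quad(p\ge2).$$
Let $f(x)=f_0(Lx)$ for a large integer $L$. If $p<2$, each $\Delta_{i,t}^rf$ is bounded by $2^r$ and supported on a set of measure at most $(r+1)/d$, so $\omega\le Cd^{-1/p}$. If $p\ge2$, then $\omega\le2^r$.

A network of size at most $M$ is locally affine outside at most $M2^M$ hyperplanes. Each hyperplane meets $\mathcal O_d(L^{d-1})$ of the $L^d$ period cubes. So for large $L$, every such network is affine on at least half of these cubes.

On such a cube, let $\bar x$ be the reflection of $x$ in the centre. Then $f(\bar x)=f(x)$, while $\Phi(x)+\Phi(\bar x)=2\gamma$ is constant. Hence
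$$2|f(x)-\gamma|\le|(f-\Phi)(x)|+|(f-\Phi)(\bar x)|.\tag{17}$$

If $p<2$, then $f_0$ takes each of the values $0$ and $1$ with probability at least $1/4$. By (17), $|f-\Phi|\ge1/2$ on a set of measure at least $1/16$. This proves the first case.

If $p\ge2$, then $f_0$ is a sum of $d$ independent signs. Its distribution is symmetric, so $\|f_0-\gamma\|\ge\|f_0\|$, and (17) gives $\|f-\Phi\|\ge\|f_0\|/2$. Split the signs into $\lfloor q\rfloor$ blocks, each of size at least $d/(2q)$. By the Paley–Zygmund inequality, each block sum exceeds $c\sqrt{d/q}$ with probability at least $c$. So $f_0\ge c\sqrt{dq}$ with probability at least $c^q$. As $q\le p$, we get $\|f_0\|\ge c\sqrt{dq}$.

(ii) Let $B=B(A)$ be a large integer. Put $n=(BN)^d$ and $R=\sqrt d/(9BN)\le1/9$. A ball of radius $2R$ has volume at most $1/n$. A maximal separated set therefore provides $n$ disjoint balls of radius $R$ in $\mathbb T^d$, with centres $z_1,\dots,z_n$. For signs $\varepsilon_j$, let
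$$f(x)=\sum_j\varepsilon_j\,\psi\big((x-z_j)/R\big).$$
By Lemma 5.2,
$$\omega\le C(NR)^{-r}(d/q)^{r/2}\|f\|\le CB^rq^{-r/2}\|f\|.\tag{18}$$

A ReLU architecture with $W$ parameters and $L$ layers, allowing links from all earlier layers, produces at most $(4enL)^{WL}$ sign patterns on $n\ge WL$ points [23]. Let $M$ and $H$ be the size and height bounds of $\mathcal N_A(d,N)$. There are at most $(M+d)^{CM}$ possible architectures, each with $W\le3M$ and $L\le H+1$. The logarithm of the total number of sign patterns is thus at most $CMH\log(nMH)$. Since $N\le2^d$, the number of patterns is at most $e^{n/16}$ when $B$ is large in terms of $A$.

Choose the $\varepsilon_j$ at random. Call a point $y$ of the unit ball *good* if every $\Phi\in\mathcal N_A(d,N)$ has the wrong sign at $n/4$ or more of the points $z_j+Ry$. By Hoeffding's inequality, each $y$ is good with probability at least $1-e^{n/16}e^{-n/8}\ge1/2$. The set of good points is semialgebraic, hence measurable.

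For $p<\infty$, some choice of signs therefore makes the good points carry at least half of $\int\psi^p$. For this choice, $\|f-\Phi\|^p\ge\|f\|^p/8$ for every $\Phi$. For $p=\infty$, choose signs for which $y=0$ is good, so that $\|f-\Phi\|\ge\|f\|$. In both cases, (18) completes the proof. ∎

**Remark.** Part (ii) is proved only for $\sqrt d\le N\le2^d$. This suffices to determine the best constant that is valid for all $N$. Part (i) has no such restriction. Hence, for every fixed finite $p$, the order $d^{\max\{1/2,1/p\}}$ is optimal at each individual $N$.

## 6. Conclusion

We have determined how the constant in the Jackson inequality for height-augmented ReLU networks depends on the dimension. The exponential factor of [1] can be replaced by $d^{1/p}$ for $p<2$, and by $\sqrt{dq}+q^{r/2}$ for $p\ge2$, and both orders are optimal. The first also holds in weak $L^p$, which extends the univariate first-order weak-$L^1$ estimate of [1] to all dimensions and orders.

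The two terms for $p\ge2$ have different causes. The term $\sqrt{dq}$ comes from fine oscillations that accumulate over the coordinates, and increasing the size of the network does not reduce it. The term $q^{r/2}$ comes from the number of smooth bumps that fit in a high-dimensional cube. Our argument for $p<2$ uses periodicity in Lemma 3.2, and we leave open whether the same constants hold for the non-periodic coordinate modulus on the cube.
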